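\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Exponential Quantum Advantage in\\ Pufferfish Privacy for Classical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
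\maketitle

\begin{abstract}
We show that quantum pufferfish privacy (QPP) can require exponentially less data than classical pufferfish privacy, even when the records, the secrets, and the answer are all classical. We give an explicit testing and learning problem on $36m$-bit records, each containing a sensitive attribute. An untrusted analyst can solve it with $32$ users, each of whom sends one $8m$-qubit stabilizer state, and this protocol satisfies $(0,0)$-QPP against all measurements. In contrast, every classical $(\varepsilon,\delta)$-private protocol needs $\Omega(\min\{2^m e^{-\varepsilon/2},1/\delta\})$ users, even with unlimited interaction and communication. For a family of such problems, we determine the classical tradeoff between $\varepsilon$, $\delta$, and the number of users up to an arbitrarily small loss in the exponent. The separation persists if only one bit of each record is secret, or if leakage is measured by mutual information. A general simulation shows that a constant-versus-exponential gap is the largest possible. The main tool is a moment inequality for random graph states, in terms of the Hilbert--Schmidt norm and the largest Pauli coefficient of an observable.
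\end{abstract}

\begin{IEEEkeywords}
Local privacy, privacy-utility tradeoff, pufferfish privacy, quantum advantage, sample complexity, stabilizer states
\end{IEEEkeywords}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Statistical privacy frameworks specify what an analyst may learn about individuals while learning about a population. Differential privacy (DP)~\cite{DMNS06} protects entire records. Pufferfish privacy (PP)~\cite{KM14} lets the designer name the secrets, such as one sensitive attribute of each record, together with a class of plausible data distributions. Both notions have quantum counterparts: quantum DP~\cite{ZY17,HRF23} and the quantum pufferfish privacy (QPP) framework of Nuradha, Goldfeld, and Wilde~\cite{NGW24}. On classical data, these give the same operational guarantees as the classical notions while admitting more mechanisms.

The value of the additional mechanisms has been studied mainly for local DP~\cite{KLNRS11}, where each user privatizes their own record. There is no quantum advantage for binary records~\cite{YH20}, but there is one for larger alphabets~\cite{Y20,NPLB25}. For the Holevo information and several hypothesis testing exponents, the optimal quantum-to-classical ratio in the high-privacy limit was determined in~\cite{Y26}; it lies between $3/2$ and $2$. For two-party DP, \cite{AK26} reduces the error in estimating the Hamming distance of $n$-bit strings from $\Omega(\sqrt n)$ to $O(1)$. That protocol requires the parties to send the prescribed quantum messages, and it is not private against a party that measures and aborts.

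In this paper, we prove that under pufferfish privacy the advantage can be as large as a constant versus an exponential number of users. The result is unconditional and places no restriction on the adversary's actions.

\subsection{Motivation}

Our aim is to decide whether QPP makes feasible any classical data analysis that is infeasible under PP. A convincing answer should meet three requirements.

\medskip
\noindent\textbf{A classical task.} The records and the answer should be classical, and every user should know their own record. Without a privacy constraint, quantum messages are then of no help, since users can send their records. Any advantage is therefore due to privacy alone.

\medskip
\noindent\textbf{An unrestricted adversary.} The quantum mechanism should be private against an analyst who stores all reports and measures them jointly. It should need no shared keys, shared entanglement, or computational assumptions.

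\medskip
\noindent\textbf{A strong classical competitor.} Classical protocols should be allowed public randomness, any amount of interaction, and generous privacy parameters. This matters because quantum states are known to outperform classical messages in oblivious communication, where a sender hides part of an input from a receiver who holds a query~\cite{SBKTP09,CKKS14,SHP17}. One round of interaction removes that advantage: the receiver announces the query, and the sender simulates the measurement. For the same reason, a single trusted curator gains nothing from a quantum mechanism. We therefore work in the local model with several users.

\subsection{Contributions}

We introduce the \emph{common derivative problem}. Each user holds a quadratic form over a field of characteristic two, whose off-diagonal coefficients are sensitive. The analyst must decide whether the forms share a directional derivative, or find that derivative.

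We first give a quantum protocol in which each user sends one $k$-qubit graph state and the analyst performs Bell measurements on pairs of reports. The number of users does not depend on the size of the field. Conditioned on all the secrets, the joint state of the reports depends only on the correct answer.

Our main contribution is the classical lower bound. For any $\gamma>0$, there are instances with a constant number of quantum users, $k$-qubit reports, and $O(k)$-bit records, for which the number of classical users needed is
\begin{equation}
\min\{1+2^k e^{-\varepsilon},\,1/\delta\}
\end{equation}
up to a factor $O(2^{\gamma k})$. So a classical protocol with few users must either take $\varepsilon$ close to $k\ln 2$, or take $\delta$ large enough to publish whole records. See Theorem~\ref{thm:main} for the precise statement. To the best of our knowledge, this is the first exponential separation between the sample complexities of quantum and classical private inference on classical data.

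The lower bound rests on a moment inequality for random graph states (Theorem~\ref{thm:moments}). It implies that a posterior distribution that says little about a user's secret is almost uncorrelated with almost every hypothesis. We then extend the separation to one-bit secrets and to mutual information leakage, and we show that its form cannot be improved.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and the privacy model. Section~\ref{sec:problem} defines the problem and states the main result, and Section~\ref{sec:quantum} gives the quantum protocol. The moment inequality is the subject of Section~\ref{sec:moments}. It is applied to classical protocols in Section~\ref{sec:classical}. Section~\ref{sec:variants} treats variants and limits of the separation, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Background}\label{sec:prelim}

\subsection{Notation}

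An expectation with a subscript ranging over a finite set is uniform over that set. We write $(t)_+\coloneqq\max\{t,0\}$ and $1[\cdot]$ for an indicator. For distributions $P,P'$ on a countable set and $K\geq1$, the hockey-stick divergence is
\begin{equation}
\mathsf E_K(P\|P')\coloneqq\sum_\tau\big(P(\tau)-KP'(\tau)\big)_+=\sup_{\cB}\big\{P(\cB)-KP'(\cB)\big\}.
\end{equation}
The case $K=1$ is the total variation distance. For an operator, $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|_\infty$ are the trace, Hilbert--Schmidt, and operator norms.

Throughout, $m\geq1$ and $r\geq8$ are integers, and
\begin{equation}
q\coloneqq2^m,\qquad \FF\coloneqq\FF_q,\qquad V\coloneqq\FF^r,\qquad k\coloneqq mr,\qquad d\coloneqq|V|=2^k .
\end{equation}
The dot product is $a\cdot b\coloneqq\sum_ia_ib_i$, and $\perp$ refers to it. Let $\tr:\FF\to\FF_2$ be the field trace and $\chi(t)\coloneqq(-1)^{\tr t}$. Squaring is an additive bijection of $\FF$, and $\chi(t^2)=\chi(t)$. The characters of $V$ are the maps $z\mapsto\chi(b\cdot z)$ with $b\in V$.

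A matrix $S\in\FF^{r\times r}$ is \emph{alternating} if it is symmetric with zero diagonal, or equivalently if $z\cdot Sz=0$ for all $z$. If $S$ is a uniform alternating matrix and $a\neq0$, then $Sa$ is uniform on $a^\perp$. This is seen by choosing a basis whose first vector is $a$.

\subsection{Pauli Operators}

After fixing an $\FF_2$-basis of $V$, the vectors $\{|z\rangle\}_{z\in V}$ form the computational basis of $k$ qubits. For $v=(a,b)\in V^2$, the real Pauli operator $W(v)$ is defined by
\begin{equation}
W(a,b)|z\rangle\coloneqq\chi(b\cdot z)\,|z+a\rangle .
\end{equation}
With $[(a,b),(a',b')]\coloneqq a\cdot b'+a'\cdot b$, we have
\begin{equation}\label{eq:pauli}
\Tr[W(v)^\dagger W(v')]=d\cdot1[v=v'],\qquad W(y)^\dagger W(v)W(y)=\chi([y,v])\,W(v).
\end{equation}
The Bell basis of two $k$-qubit registers consists of the vectors $d^{-1/2}\sum_z W(y)|z\rangle\otimes|z\rangle$, $y\in V^2$. Measuring $\rho\otimes\rho$ in it gives outcome $y$ with probability $d^{-1}\Tr[W(y)^\dagger\rho W(y)\rho^{\top}]$.

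\subsection{Classical and Quantum Pufferfish Privacy}

There are $n$ users with records $\mathbf x=(x_1,\ldots,x_n)\in\cX^n$. A pufferfish framework $(\cS,\cQ,\Theta)$ consists of a collection $\cS$ of subsets of $\cX^n$ (the secrets), a symmetric set of pairs $\cQ\subseteq\cS\times\cS$, and a class $\Theta$ of distributions on $\cX^n$. The following is the definition of~\cite{NGW24} for classical inputs, with all measurements allowed.

\begin{definition}[Pufferfish privacy~\cite{KM14,NGW24}]\label{def:qpp}
A map $\cA$ from $\cX^n$ to quantum states is $(\varepsilon,\delta)$-QPP if
\begin{equation}
\Tr\!\big[M\,\EE_P[\cA(\mathbf X)\mid\cR]\big]\leq e^\varepsilon\Tr\!\big[M\,\EE_P[\cA(\mathbf X)\mid\cR']\big]+\delta
\end{equation}
for all $P\in\Theta$, all $(\cR,\cR')\in\cQ$ with $P(\cR),P(\cR')>0$, and all $0\leq M\leq I$. When the output is a classical random variable, this condition is called $(\varepsilon,\delta)$-PP.
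\end{definition}

In a \emph{quantum protocol}, user $i$ sends a single state $\rho_{x_i}$, and the analyst measures $\cA(\mathbf x)=\bigotimes_i\rho_{x_i}$. There is no interaction and no shared resource.

In a \emph{classical protocol}, the analyst and the users exchange classical messages over any number of rounds, and a user may speak many times. Each party has independent private coins and unbounded computational power. The transcript $T$ consists of the public coins, all messages, and the analyst's output, and it takes countably many values. The protocol is $(\varepsilon,\delta)$-PP if the map $\mathbf x\mapsto T$ is. Each message depends only on the earlier transcript and on its sender's record and coins. Grouping the messages by sender therefore gives the standard rectangle property
\begin{equation}\label{eq:rectangle}
\PP(T=\tau\mid\mathbf x)=\prod_{i=1}^n\lambda_{i,\tau}(x_i)
\end{equation}
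for some functions $\lambda_{i,\tau}\geq0$. This is the only property of classical protocols that our lower bounds use.

\section{The Common Derivative Problem}\label{sec:problem}

\subsection{Framework}

\textbf{Records:} A record is a pair $x=(S,u)$, where $S$ is an $r\times r$ alternating matrix and $u\in V$. It has $mr(r+1)/2$ bits, and $\cX$ is the set of all records. We identify $x$ with the quadratic form
\begin{equation}
Q_x(z)\coloneqq\sum_{i<j}S_{ij}z_iz_j+(u\cdot z)^2 .
\end{equation}
Every quadratic form on $V$ arises exactly once, and
\begin{equation}\label{eq:polar}
Q_x(z+a)+Q_x(z)=z\cdot Sa+Q_x(a).
\end{equation}

\textbf{Hypotheses:} Let $\cV\coloneqq\{(a,b)\in V^2:a\neq0,\ a\cdot b=0\}$ and $\cH\coloneqq\cV\times\FF$, so that $|\cH|=d(d-1)$. For $h=(a,b,c)\in\cH$, define
\begin{equation}
\cX_h\coloneqq\{x\in\cX:\ Sa=b,\ Q_x(a)=c\}.
\end{equation}
By~\eqref{eq:polar}, these are the forms whose derivative in direction $a$ is $b\cdot z+c$. They make up a fraction $1/d$ of $\cX$. For $t\neq0$, the triples $(a,b,c)$ and $(ta,tb,t^2c)$ define the same set, and we call them equivalent. Set $\cX_0\coloneqq\cX$, and for $h\in\cH\cup\{0\}$ let $P_h$ be uniform on $\cX_h$.

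\textbf{Secrets and discriminative pairs:} The sensitive attribute of user $i$ is the matrix $S_i$. Thus $\cS$ consists of the events $\{S_i=s\}$, and $\cQ$ of the pairs $(\{S_i=s\},\{S_i=s'\})$ with $s\neq s'$.

\textbf{Data distributions:} For $h\in\cH\cup\{0\}$, call a distribution on $\cX_h$ \emph{$h$-admissible} if, given $S$, the vector $u$ is uniform on $\{u:(S,u)\in\cX_h\}$. The marginal of $S$ is otherwise arbitrary. The class $\Theta$ consists of all products of $n$ distributions that are $h$-admissible for a common $h$. In particular, it contains every $P_h^{\otimes n}$.

\begin{definition}[Common derivative problem]
Let the records be distributed as $P_h^{\otimes n}$. A protocol solves the \emph{testing problem} if, for every $h\in\cH\cup\{0\}$, it decides whether $h=0$ with probability at least $2/3$. It solves the \emph{learning problem} if, for every $h\in\cH$, it outputs a triple equivalent to $h$ with probability at least $2/3$.
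\end{definition}

\subsection{Main Result}

Let $n_{\mathrm C}(\varepsilon,\delta)$ be the least number of users in a classical $(\varepsilon,\delta)$-PP protocol for the testing problem. We use the convention $1/0=\infty$.

\begin{theorem}[Exponential quantum advantage]\label{thm:main}
Fix $\varepsilon\geq0$ and $\delta\in[0,1]$. The following hold in the framework above.
\begin{enumerate}
\item \underline{Quantum protocol}: Testing and learning are solved by a $(0,0)$-QPP protocol with $4r$ users ($4r+4$ if $m=1$). Each user sends $k$ qubits, and all quantum operations are Clifford circuits and Pauli measurements.
\item \underline{Separation}: If $r=8$, so that records have $36m$ bits, then
\begin{equation}\label{eq:r8}
n_{\mathrm C}(\varepsilon,\delta)\geq\frac{1}{288\,(\delta+e^{\varepsilon/2}2^{-m})}.
\end{equation}
\item \underline{Classical tradeoff}: Let $N^\star\coloneqq\min\{1+2^ke^{-\varepsilon},1/\delta\}$. There is a universal constant $C_0$ such that, for all $m\geq1$ and $r\geq8$,
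\begin{equation}\label{eq:tradeoff}
\frac{2^{-4k/\sqrt r}}{1152}\,N^\star\leq n_{\mathrm C}(\varepsilon,\delta)\leq C_0\,k\,N^\star .
\end{equation}
\end{enumerate}
Both lower bounds also hold for learning. They hold even if classical protocols are required to be private only under the single distribution $P_0^{\otimes n}$.
\end{theorem}

Item 1 is proved in Section~\ref{sec:quantum}, and items 2 and 3 in Section~\ref{sec:classical}. Fixing a large $r$ and letting $m\to\infty$ gives the statement in the introduction. At the other extreme, $m=1$ gives $O(k)$ quantum users and $n_{\mathrm C}=2^{\pm O(\sqrt k)}N^\star$.

\section{A Perfectly Private Quantum Mechanism}\label{sec:quantum}

A user with record $x$ sends the state
\begin{equation}
|\psi_x\rangle\coloneqq\frac1{\sqrt d}\sum_{z\in V}\chi\big(Q_x(z)\big)|z\rangle .
\end{equation}
Since $\tr Q_x$ is a Boolean quadratic form, this is a graph state up to $Z$ gates, and it can be prepared with $O(k^2)$ Clifford gates. For fixed $S$, the vectors $\{|\psi_{(S,u)}\rangle\}_{u\in V}$ form an orthonormal basis. The secret is thus the basis in which the report is prepared. By~\eqref{eq:polar},
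\begin{equation}\label{eq:expectation}
\langle\psi_x|W(a,b)|\psi_x\rangle=\chi\big(Q_x(a)\big)\,1[Sa=b].
\end{equation}

\begin{proposition}[Perfect privacy]\label{prop:privacy}
Let $\rho_0\coloneqq I/d$ and, for $h=(a,b,c)\in\cH$, let
\begin{equation}\label{eq:rhoh}
\rho_h\coloneqq\frac1d\sum_{t\in\FF}\chi(t^2c)\,W(ta,tb).
\end{equation}
Under every $h$-admissible distribution, $\EE\big[|\psi_X\rangle\!\langle\psi_X|\,\big|\,S\big]=\rho_h$. Consequently, the protocol is $(0,0)$-QPP for every $n$.
\end{proposition}

\begin{IEEEproof}
The $(z+e,z)$ entry of $|\psi_x\rangle\!\langle\psi_x|$ is $d^{-1}\chi(z\cdot Se+Q_x(e))$. It depends on $u$ only through the factor $\chi(u\cdot e)$. If $h=0$, then $u$ is uniform on $V$, and this factor has mean zero unless $e=0$. If $h=(a,b,c)$, then given $S$ the vector $u$ is uniform on a coset of $a^\perp$, so the factor has mean zero unless $e\in\FF a$. For $e=ta$, the entry equals $d^{-1}\chi(tb\cdot z+t^2c)$ on all of $\cX_h$. This gives~\eqref{eq:rhoh}. Under any member of $\Theta$, the joint state conditioned on any secret is therefore $\rho_h^{\otimes n}$.
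\end{IEEEproof}

\medskip
The analyst uses Bell sampling, as in Montanaro's algorithm for learning stabilizer states~\cite{M17}.

\begin{proposition}[Utility]\label{prop:utility}
For $\ell\geq2r$, each of the two problems can be solved from $2\ell$ reports with error probability less than $q^{2r-\ell}/(q-1)$.
\end{proposition}

\begin{IEEEproof}
Measure pairs of reports in the Bell basis. If $h=0$, the outcomes are independent and uniform on $V^2$. If $h=(v,c)$, then \eqref{eq:pauli} and~\eqref{eq:rhoh} show that outcome $y$ has probability
\begin{equation}
\frac1{d^2}\sum_{t\in\FF}\chi\big(t[y,v]\big)=\frac q{d^2}\,1\big[[y,v]=0\big].
\end{equation}
The outcomes are then independent and uniform on a hyperplane, which determines the line $\FF v$.

By a union bound over hyperplanes, $\ell'$ uniform vectors fail to span a $D$-dimensional space over $\FF$ with probability less than $q^{D-\ell'}/(q-1)$. For testing, use $\ell$ pairs and declare $h=0$ if and only if the outcomes span $V^2$. For learning, use $\ell-1$ pairs to find the hyperplane, and fix a representative $v$. By~\eqref{eq:expectation}, an unused report is an eigenvector of each of the commuting observables $W(tv)$, with eigenvalue $\chi(t^2c)$. Measuring them for $t$ in an $\FF_2$-basis of $\FF$ determines $c$.
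\end{IEEEproof}

\medskip
Taking $\ell=2r$ for $q\geq4$, and $\ell=2r+2$ for $q=2$, proves item 1 of Theorem~\ref{thm:main}.

\begin{remark}[Semantics of the guarantee]
Conditioned on $(S_1,\ldots,S_n)$, the analyst holds $\rho_h^{\otimes n}$, which can be prepared from the answer $h$ alone. This remains true if the $S_i$ are correlated, provided the $u_i$ are conditionally independent and uniform as above. The mechanism is not differentially private, because it protects $S$ by using the randomness of $u$. Classical protocols may use that randomness too. If the conditional probabilities of $u$ are only within factors $e^{\pm\gamma}$ of uniform, each conditional state lies between $e^{-\gamma}\rho_h$ and $e^{\gamma}\rho_h$. The mechanism is then $(2\gamma,0)$-QPP for independent records.
\end{remark}

\begin{remark}[Comparison to separations based on quantum memory]\label{rem:odd}
Detecting an unknown Pauli symmetry is known to need exponentially many copies if the copies are measured one at a time~\cite{HKP21,CCHL21}. Such bounds do not imply Theorem~\ref{thm:main}. A classical user knows $x$ and may apply any stochastic map to it, whether or not that map is a measurement of $|\psi_x\rangle$.

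This freedom is decisive in odd characteristic. There the analogous record is a polynomial $\frac12z\cdot Sz+u\cdot z$ with $S$ symmetric, and a common derivative means $Sa=b$ and $u\cdot a=c$. The user can send $(z,Sz+u)$ for a uniform $z$, which is a sample from the Wigner function of the state~\cite{G06}. Whatever $S$ is, this report is uniform on $\{(z,y):a\cdot y=b\cdot z+c\}$. So $O(r)$ classical users suffice, with perfect privacy. A proof of our lower bound must therefore use characteristic two.
\end{remark}

\section{Moments of Random Graph States}\label{sec:moments}

For an operator $G$ on $k$ qubits, write $G(z,z')\coloneqq\langle z|G|z'\rangle$ and define
\begin{equation}
\nu(G)\coloneqq\max\Big\{\|G\|_2,\ \max_{v\in V^2}\big|\Tr[W(v)^\dagger G]\big|\Big\}.
\end{equation}

\begin{theorem}[Moment inequality]\label{thm:moments}
For every Hermitian $G$ and every even $p$ with $2\leq p\leq r$,
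\begin{equation}
\EE_x\big[\langle\psi_x|G|\psi_x\rangle^p\big]\leq12\,q^{p(p-1)/2}\left(\frac{\nu(G)}d\right)^{p}.
\end{equation}
\end{theorem}

The second term in $\nu$ cannot be dropped: by~\eqref{eq:expectation}, for $G=W(v)$ with $v\in\cV$, every even moment equals $q/d$.

Expressing moments of stabilizer states through self-dual codes is a known method~\cite{NRS01,GNW21}, used in~\cite{HW23} to study the tails of shadow estimators. The new step is the following bound on the contribution of each code. Recall that a subspace $C\subseteq\FF^{2p}$ is self-dual if $C=C^\perp$. For $Z\in\FF^{2p\times r}$ with rows $z_1,\ldots,z_{2p}$, put
\begin{equation}
G[Z]\coloneqq\prod_{j=1}^pG(z_{2j-1},z_{2j}),\qquad
\Lambda_C(G)\coloneqq\sum_{Z:\ \text{all columns of $Z$ lie in $C$}}G[Z].
\end{equation}

\begin{lemma}[Sums over a self-dual code]\label{lem:code}
For every self-dual $C\subseteq\FF^{2p}$, we have $|\Lambda_C(G)|\leq\nu(G)^p$.
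\end{lemma}

\begin{IEEEproof}
We write $\Lambda_C(G)$ as a product of $p$ transfer operators along the syndrome trellis of $C$~\cite{BCJR74}, and we bound the norm of each one.

Let $C=\ker M$, where $M=[M_1|\cdots|M_p]$ has blocks $M_j\in\FF^{p\times2}$. For $y\in\FF^{2\times r}$ with rows $z,z'$, write $G(y)\coloneqq G(z,z')$. On $\ell_2(\FF^{p\times r})$, let $J_\sigma$ be translation by $\sigma$, and define
\begin{equation}
R_j\coloneqq\sum_yG(y)\,J_{M_jy}.
\end{equation}
A matrix $Z$ with row blocks $y_1,\ldots,y_p$ has all its columns in $C$ exactly when $\sum_jM_jy_j=0$. Hence $\Lambda_C(G)=\langle0|R_p\cdots R_1|0\rangle$.

Let $\cU_j^-$ and $\cU_j^+$ be the subspaces of all sums $\sum_{i<j}M_iy_i$ and $\sum_{i>j}M_iy_i$, respectively. Let $\Pi_j^\pm$ project onto the functions supported on $\cU_j^\pm$. A path from $0$ to $0$ is in $\cU_j^-$ before step $j$ and in $\cU_j^+$ after it. We may therefore replace each $R_j$ by $\Pi_j^+R_j\Pi_j^-$, and it suffices to prove
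\begin{equation}\label{eq:transfer}
\|\Pi_j^+R_j\Pi_j^-\|_\infty\leq\nu(G).
\end{equation}

Fix $j$, and view a codeword as a sequence of $p$ pairs. Let $N^-\subseteq\FF^2$ be the set of $j$th pairs of codewords that vanish after pair $j$. Let $N^+$ be the set of $j$th pairs of codewords that vanish before pair $j$. Then
\begin{equation}\label{eq:Npm}
M_jy\in\cU_j^\pm\iff\text{all columns of $y$ lie in }N^\pm .
\end{equation}
A codeword of the first kind and one of the second kind overlap only in pair $j$. Since they are orthogonal, $N^-\perp N^+$.

\smallskip
\underline{Case 1: $N^-\cap N^+=\{0\}$.} Let $\alpha$ and $\beta$ be unit vectors supported on $\cU_j^-$ and $\cU_j^+$. Then $\langle\beta|R_j|\alpha\rangle=\sum_yG(y)\gamma(y)$, where
\begin{equation}
\gamma(y)\coloneqq\sum_\sigma\overline{\beta(\sigma+M_jy)}\,\alpha(\sigma).
\end{equation}
The set $\{\sigma\in\cU_j^-:\sigma+M_jy\in\cU_j^+\}$ is either empty, in which case $\gamma(y)=0$, or a coset $I_y$ of $\cU_j^-\cap\cU_j^+$. In the latter case put $I'_y\coloneqq I_y+M_jy$. The Cauchy--Schwarz inequality gives
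\begin{equation}
|\gamma(y)|^2\leq\sum_{\sigma\in I_y}|\alpha(\sigma)|^2\sum_{\sigma'\in I'_y}|\beta(\sigma')|^2 .
\end{equation}
The pair of cosets $(I_y,I'_y)$ determines $M_jy$ modulo $\cU_j^-\cap\cU_j^+$. By~\eqref{eq:Npm} and the case assumption, it determines $y$. Summing over $y$ thus gives $\sum_y|\gamma(y)|^2\leq1$, and so $|\langle\beta|R_j|\alpha\rangle|\leq\|G\|_2$.

\smallskip
\underline{Case 2: $N^-\cap N^+\neq\{0\}$.} A vector $(t,t')$ in the intersection is orthogonal to itself, so $(t+t')^2=0$ and $t=t'$. This is where characteristic two is essential. Both $N^-$ and $N^+$ therefore contain $(1,1)$ and are orthogonal to it, which forces $N^-=N^+=\FF(1,1)$.

Split $R_j=\sum_{a\in V}R^a$, where $R^a$ collects the terms in which the two rows of $y$ sum to $a$. If $\sigma+M_jy$ and $\sigma+M_jy'$ both lie in $\cU_j^+$, then $y+y'$ has equal rows by~\eqref{eq:Npm}. So $y$ and $y'$ have the same $a$. The same holds with $\cU_j^-$ in place of $\cU_j^+$. Consequently, for distinct $a$, the matrices $\Pi_j^+R^a\Pi_j^-$ have disjoint sets of nonzero columns and disjoint sets of nonzero rows. The left side of~\eqref{eq:transfer} is then at most $\max_a\|R^a\|_\infty$.

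Each $R^a$ is a convolution operator, so the characters of $\FF^{p\times r}$ form an orthogonal eigenbasis for it. If $y$ has rows $z+a$ and $z$, a character evaluated at $M_jy$ equals $\pm\chi(b\cdot z)$, where $b\in V$ and the sign do not depend on $z$. Every eigenvalue of $R^a$ is therefore of the form
\begin{equation}
\pm\sum_zG(z+a,z)\chi(b\cdot z)=\pm\Tr[W(a,b)^\dagger G].
\end{equation}
This proves~\eqref{eq:transfer}.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:moments}]
For an affine subspace $A\subseteq V$, define the real number
\begin{equation}
Y_A(x)\coloneqq\sum_{z,z'\in A}G(z,z')\,\chi\big(Q_x(z)+Q_x(z')\big).
\end{equation}
Then $Y_V(x)=d\,\langle\psi_x|G|\psi_x\rangle$. The coefficients of $Q_x$ are independent and uniform, so $\EE_x\,\chi\big(\sum_iQ_x(z_i)\big)=1[Z^\top Z=0]$. Hence $\EE_x[Y_A^p]$ is the sum of $G[Z]$ over those $Z$ with $Z^\top Z=0$ whose rows all lie in $A$.

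Fix $Z$ with $Z^\top Z=0$, and let $j$ be the dimension of the affine hull of its rows. Let $\one\in\FF^{2p}$ be the all-ones vector. The identity $w\cdot w=(w\cdot\one)^2$ has three consequences:
\begin{itemize}
\item every self-dual code contains $\one$;
\item the span $U$ of $\one$ and the columns of $Z$ is self-orthogonal, so $\dim U=j+1\leq p$;
\item the dot product induces a nondegenerate alternating form on $U^\perp/U$, which has dimension $2(p-1-j)$.
\end{itemize}
Self-dual codes containing the columns of $Z$ thus correspond to Lagrangian subspaces of $U^\perp/U$. By the standard count of Lagrangian subspaces, there are $\prod_{i=1}^{p-1-j}(1+q^i)$ of them.

Give every affine subspace $A$ of codimension $\ell$ the weight $c_A\coloneqq q^{\ell(\ell-1)/2+\ell(p-r)}$. The number of such subspaces containing the rows of $Z$ is the Gaussian binomial coefficient $\binom{r-j}{\ell}_q$. The $q$-binomial theorem gives
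\begin{equation}
\sum_{A\supseteq\text{rows of }Z}c_A=\sum_{\ell=0}^{r-j}q^{\ell(\ell-1)/2}\binom{r-j}{\ell}_{\!q}q^{\ell(p-r)}=\prod_{i=p-r}^{p-1-j}(1+q^i).
\end{equation}
This is $\kappa\coloneqq\prod_{i=p-r}^0(1+q^i)$ times the number of self-dual codes containing the columns of $Z$. Multiplying by $G[Z]$ and summing over $Z$, we obtain
\begin{equation}
\sum_Ac_A\,\EE_x[Y_A^p]=\kappa\sum_{C\text{ self-dual}}\Lambda_C(G).
\end{equation}
Since $p$ is even, every term on the left is nonnegative, and $c_V=1$. There are $\prod_{i=1}^{p-1}(1+q^i)$ self-dual codes in total. Lemma~\ref{lem:code} now yields
\begin{equation}
\EE_x[Y_V^p]\leq\nu(G)^p\prod_{i=p-r}^{p-1}(1+q^i)\leq2\,\nu(G)^p\,q^{p(p-1)/2}\prod_{i\geq1}(1+2^{-i})^2 .
\end{equation}
The claim follows because $\prod_{i\geq1}(1+2^{-i})<2.4$.
\end{IEEEproof}

\section{Privacy-Utility Tradeoff of Classical Protocols}\label{sec:classical}

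In this section, $p$ is even with $2\leq p\leq r$, and $K\geq1$. Define
\begin{equation}
\eta_p(K)\coloneqq\frac{q^2K+(12dK)^{2/p}\,q^{p-1}}d,\qquad \phi(t)\coloneqq\frac{(t-1)^2}{t+1}\quad(t\geq0).
\end{equation}

\subsection{Analysis of a Single User}

A \emph{density} is a function $w:\cX\to[0,\infty)$ with $\EE_xw(x)=1$. It will describe the posterior distribution of one record given a transcript. Set
\begin{equation}
\bar w(S)\coloneqq\EE_u\,w(S,u),\qquad L_w(h)\coloneqq\EE_{x\in\cX_h}w(x).
\end{equation}
Here $\bar w$ is the posterior density of the secret, and $L_w(h)$ is the user's contribution to the likelihood ratio of $h$ against $0$. Privacy constrains $\bar w$ but says nothing about the posterior of $u$ given $S$, which could be a point mass chosen separately for each $S$. The next result shows that no such choice is useful.

\begin{proposition}[Private posteriors are uninformative]\label{prop:single}
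For every density $w$,
\begin{equation}
\EE_{h\in\cH}\,\phi\big(L_w(h)\big)\leq4\,\EE_S\big(\bar w(S)-K\big)_++2\eta_p(K).
\end{equation}
\end{proposition}

\begin{IEEEproof}
Denote the left side by $\mu$, and let $\zeta\coloneqq\EE_S(\bar w(S)-K)_+$. We may assume $\mu\geq q^2/d$, since otherwise $\mu\leq\eta_p(K)$. Put
\begin{equation}
f\coloneqq\frac{L_w-1}{L_w+1},\qquad\bar f\coloneqq\EE_hf(h),\qquad F(x)\coloneqq\EE_{a\neq0}\,f\big(a,Sa,Q_x(a)\big).
\end{equation}
Then $|f|\leq1$, $\EE_hf^2\leq\mu$, and $f$ is constant on equivalent triples. Drawing $h$ uniformly and then $x\in\cX_h$ gives the same joint distribution as drawing $x$ and $a\neq0$ uniformly and setting $h=(a,Sa,Q_x(a))$. Therefore
\begin{equation}\label{eq:dual}
\mu=\EE_h\big[f\,(L_w-1)\big]=\EE_x\big[w\,(F-\bar f)\big].
\end{equation}

\underline{Step 1: Splitting $F$.} For $v\in\cV$, let $f_0(v)\coloneqq\EE_cf(v,c)$ and $g(v)\coloneqq\EE_cf(v,c)\chi(c)$. Since $f(v,c)=f(tv,t^2c)$, we have $\EE_cf(v,c)\chi(t^2c)=g(tv)$ for $t\neq0$. Fourier inversion in $c$ gives
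\begin{equation}
f(v,c)=f_0(v)+\sum_{t\neq0}g(tv)\chi(t^2c),
\end{equation}
and Parseval's identity gives
\begin{equation}\label{eq:parseval}
\EE_vf_0^2+(q-1)\,\EE_vg^2\leq\mu .
\end{equation}
Substituting $a$ for $ta$, we find $F=F_0+F_1$, where
\begin{equation}
F_0(S)\coloneqq\EE_{a\neq0}f_0(a,Sa),\qquad F_1(x)\coloneqq(q-1)\,\EE_{a\neq0}\,g(a,Sa)\chi\big(Q_x(a)\big).
\end{equation}

\underline{Step 2: The variance of $F_0$.} For each $a\neq0$, expand $f_0(a,b)=\sum_{e\in V/\FF a}\tilde f(a,e)\chi(e\cdot b)$ on $b\in a^\perp$. The terms with $e=0$ contribute $\bar f$ to $F_0$, so
\begin{equation}
F_0(S)-\bar f=\frac1{d-1}\sum_{a\neq0}\ \sum_{e\in V/\FF a,\ e\neq0}\tilde f(a,e)\,\chi(e\cdot Sa).
\end{equation}
The map $S\mapsto\chi(e\cdot Sa)$ is the character of the alternating matrices indexed by the nonzero bivector $a\wedge e$. A given such bivector arises from $q^2-1$ pairs $(a,e)$: the vector $a$ is any nonzero vector of its plane, and then $e$ is determined modulo $\FF a$. By Parseval's identity, the Cauchy--Schwarz inequality, and~\eqref{eq:parseval},
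\begin{equation}\label{eq:F0}
\EE_S(F_0-\bar f)^2\leq\frac{q^2-1}{(d-1)^2}\sum_{a,e}\tilde f(a,e)^2=\frac{q^2-1}{d-1}\,\EE_vf_0^2\leq\frac{q^2\mu}d .
\end{equation}

\underline{Step 3: The $p$th moment of $F_1$.} By~\eqref{eq:expectation}, $F_1(x)=\langle\psi_x|G|\psi_x\rangle$ for
\begin{equation}
G\coloneqq\frac{q-1}{d-1}\sum_{v\in\cV}g(v)W(v).
\end{equation}
This operator is Hermitian because $a\cdot b=0$ on $\cV$. Using~\eqref{eq:pauli}, \eqref{eq:parseval}, $|\cV|=d(d-1)/q$, and $|g|\leq1$, we get
\begin{equation}
\|G\|_2^2\leq\frac{d^2(q-1)}{q(d-1)}\,\mu\leq d\mu,\qquad\big|\Tr[W(v)^\dagger G]\big|\leq\frac{d(q-1)}{d-1}\leq q\leq\sqrt{d\mu}.
\end{equation}
Thus $\nu(G)\leq\sqrt{d\mu}$, and Theorem~\ref{thm:moments} gives
\begin{equation}\label{eq:F1}
\big(\EE_xF_1^p\big)^{1/p}\leq12^{1/p}q^{(p-1)/2}\sqrt{\mu/d}.
\end{equation}

\underline{Step 4: Truncation.} Let $w'\coloneqq w\min\{1,K/\bar w\}$. Then $0\leq w'\leq w$, $\EE_x(w-w')=\zeta$, and $\bar w'\leq K$. It follows that $\EE_S(\bar w')^2\leq K$. Since $u$ takes $d$ values, also $w'\leq dK$. We apply~\eqref{eq:dual}, the bound $|F-\bar f|\leq2$, and H\"older's inequality, followed by \eqref{eq:F0} and~\eqref{eq:F1}:
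\begin{align}
\mu&\leq2\zeta+\EE_S\big[\bar w'\,|F_0-\bar f|\big]+\big(\EE_x[w'F_1^p]\big)^{1/p}\\
&\leq2\zeta+B\sqrt\mu,\qquad B\coloneqq\frac{q\sqrt K+(12dK)^{1/p}q^{(p-1)/2}}{\sqrt d}.
\end{align}
Since $B\sqrt\mu\leq(\mu+B^2)/2$, we conclude that $\mu\leq4\zeta+B^2\leq4\zeta+2\eta_p(K)$.
\end{IEEEproof}

\begin{remark}[Comparison to existing results on contextuality]
A choice of one $u$ for each $S$ assigns an outcome to each of a family of stabilizer measurements. Bankston~\cite{B22} used parallel repetition and expansion to show that every assignment of outcomes to all maximal qubit Pauli measurements is exponentially close to maximally inconsistent. Proposition~\ref{prop:single} expresses the same phenomenon. In addition, it gives a nearly optimal exponent, tolerates exponentially large leakage $K$, and holds over large fields. The last feature is what keeps the number of quantum users constant.
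\end{remark}

\subsection{Lower Bound for Interactive Protocols}

To combine the users, we need the following version of an inequality of Jayram~\cite{J09}, which was applied to distributed inference in~\cite{BGMNW16}.

\begin{lemma}[Subadditivity]\label{lem:subadd}
Let $L_1,\ldots,L_n$ be nonnegative random variables with $\EE\prod_{i\in I}L_i=1$ for every $I\subseteq\{1,\ldots,n\}$. Then
\begin{equation}
\EE\Big(1-\prod_{i=1}^nL_i\Big)_+\leq2\Big(\sum_{i=1}^n\EE\,\phi(L_i)\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:subadd}.
\end{IEEEproof}

\medskip
For a classical protocol run on $P_0^{\otimes n}$, let $P_T$ and $P_{T|S_i=s}$ be the unconditional and conditional laws of the transcript. We measure the leakage about user $i$ by
\begin{equation}
\zeta_i(K)\coloneqq\EE_s\,\mathsf E_K\big(P_{T|S_i=s}\,\big\|\,P_T\big).
\end{equation}

\begin{theorem}[Leakage of classical protocols]\label{thm:leakage}
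Every classical protocol with $n$ users that solves the testing or the learning problem satisfies
\begin{equation}
2\sum_{i=1}^n\zeta_i(K)+n\,\eta_p(K)\geq\frac1{72}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $P_T^h$ be the law of the transcript under $P_h^{\otimes n}$. We first note that
\begin{equation}\label{eq:tv}
\EE_{h\in\cH}\,\mathsf E_1(P_T\|P_T^h)\geq1/3 .
\end{equation}
For testing, this holds for each $h$ separately. For learning, the output is equivalent to $h$ with probability at least $2/3$ under $P_T^h$. Under $P_T$, this probability averages to at most $(q-1)/|\cH|<1/3$ over $h$.

Since $P_0$ has full support, transcripts with $P_T(\tau)=0$ never occur. For the others, let $w_{i,\tau}\coloneqq\lambda_{i,\tau}/\EE_x\lambda_{i,\tau}(x)$, with $\lambda_{i,\tau}$ as in~\eqref{eq:rectangle}. Suppose the users in a set $I$ draw their records from $P_h$ and the others from $P_0$. By~\eqref{eq:rectangle}, the transcript equals $\tau$ with probability
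\begin{equation}
P_T(\tau)\prod_{i\in I}L_{w_{i,\tau}}(h).
\end{equation}
These probabilities sum to one. So for each $h$, Lemma~\ref{lem:subadd} applies to the variables $L_{w_{i,T}}(h)$ with $T\sim P_T$, and its left side is $\mathsf E_1(P_T\|P_T^h)$.

Equation~\eqref{eq:rectangle} also gives $\bar w_{i,\tau}(s)=P_{T|S_i=s}(\tau)/P_T(\tau)$, and hence $\EE_{T\sim P_T}\EE_s(\bar w_{i,T}(s)-K)_+=\zeta_i(K)$. Combining~\eqref{eq:tv}, Lemma~\ref{lem:subadd}, Jensen's inequality, and Proposition~\ref{prop:single}, we obtain
\begin{equation}
\frac1{36}\leq\sum_{i=1}^n\EE_{T\sim P_T}\,\EE_h\,\phi\big(L_{w_{i,T}}(h)\big)\leq4\sum_{i=1}^n\zeta_i(K)+2n\,\eta_p(K).
\end{equation}
\end{IEEEproof}

\subsection{Matching Protocols and Proof of the Main Result}

\begin{proposition}[Classical protocols]\label{prop:upper}
The testing problem has a noninteractive classical $(\varepsilon,0)$-PP protocol with $O(k(1+de^{-\varepsilon}))$ users. For $\delta>0$, it has a noninteractive classical $(0,\delta)$-PP protocol with $O(1/\delta)$ users. The implied constants are universal.
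\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of items 2 and 3 of Theorem~\ref{thm:main}]
The upper bound is Proposition~\ref{prop:upper}. For the lower bounds, put $K=e^\varepsilon$. Privacy under $P_0^{\otimes n}$ gives $P_{T|S_i=s}(\cB)\leq KP_{T|S_i=s'}(\cB)+\delta$ for all $s,s'$, and $\cB$. Averaging over $s'$ shows that $\zeta_i(K)\leq\delta$. Theorem~\ref{thm:leakage} then gives
\begin{equation}\label{eq:general}
n\geq\frac1{72\,(2\delta+\eta_p(K))}.
\end{equation}

Let $r=8$ and $p=4$. If $K\leq q^2$, then
\begin{equation}\label{eq:eta4}
\eta_4(K)=\frac K{q^6}+\frac{\sqrt{12K}}q\leq\frac{4\sqrt K}q,
\end{equation}
and~\eqref{eq:r8} follows from~\eqref{eq:general}. If $K>q^2$, then~\eqref{eq:r8} follows from $n\geq1$.

For general $r\geq8$, let $p$ be the least even integer with $p\geq2\sqrt r$. Then $6\leq p<2\sqrt r+2\leq r$, and
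\begin{equation}
\frac{4r}p+p-1=4\sqrt r+\frac{(p-2\sqrt r)^2}p-1\leq4\sqrt r .
\end{equation}
Suppose $K\leq d$. Then $(12dK)^{2/p}q^{p-1}\leq3q^{4\sqrt r}$, so $\eta_p(K)\leq4K2^{4k/\sqrt r}/d$. By~\eqref{eq:general},
\begin{equation}
n\geq\frac1{576}\min\Big\{\frac1\delta,\ 2^{-4k/\sqrt r}\,\frac dK\Big\}.
\end{equation}
As $d/K\geq(1+d/K)/2$, this gives the lower bound in~\eqref{eq:tradeoff}. If $K>d$, then $N^\star\leq2$, and the bound follows from $n\geq1$.
\end{IEEEproof}

\section{Variants and Limits of the Separation}\label{sec:variants}

\subsection{Weaker Privacy Requirements}

The secret $S$ has many bits. We first show that hiding one of them is already hard classically, if its correlation with the rest of $S$ is unknown.

\begin{corollary}[One sensitive bit]\label{cor:bit}
Keep the class $\Theta$, but let the only secret of each user be the bit $\tr(S_{12})$. The quantum protocol remains $(0,0)$-QPP, and the lower bounds in \eqref{eq:r8} and~\eqref{eq:tradeoff} hold with $\varepsilon+\ln2$ in place of $\varepsilon$.
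\end{corollary}

\begin{IEEEproof}
The first claim follows from Proposition~\ref{prop:privacy}. Let $s,s'$ be matrices with different secret bits. The distribution in which $S_i$ is uniform on $\{s,s'\}$, and everything else is independent and uniform, belongs to $\Theta$. Hence $P_{T|S_i=s}(\cB)\leq e^\varepsilon P_{T|S_i=s'}(\cB)+\delta$. For fixed $s$, half of all matrices can serve as $s'$. Averaging over them gives $P_{T|S_i=s}(\cB)\leq2e^\varepsilon P_T(\cB)+\delta$. So $\zeta_i(2e^\varepsilon)\leq\delta$, and the proof above applies with $K=2e^\varepsilon$.
\end{IEEEproof}

\medskip
Leakage is measured by mutual information in the privacy funnel~\cite{MSFM14} and in information-theoretic formulations of PP~\cite{NG23}. For fixed $h$, our quantum protocol has zero leakage in this sense too.

\begin{corollary}[Mutual information leakage]\label{cor:mi}
Let $r=8$. Every classical protocol with $n$ users for testing or learning satisfies, under $P_0^{\otimes n}$ and in nats,
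\begin{equation}
\sum_{i=1}^n\mathsf I(S_i;T)\geq\frac1{144}\ln\frac{2^m}{576\,n}.
\end{equation}
\end{corollary}

\begin{IEEEproof}
Let $K\coloneqq(q/(576n))^2$. There is nothing to prove unless $K>1$. By~\eqref{eq:eta4}, $n\eta_4(K)\leq1/144$, so Theorem~\ref{thm:leakage} gives $\sum_i\zeta_i(K)\geq1/288$. The function $t\ln t-t+1$ is nonnegative and convex, with slope $\ln K$ at $t=K$. It is therefore at least $(t-K)_+\ln K$. Substituting $t=\bar w_{i,T}(s)$ and averaging over $T\sim P_T$ and $s$ gives $\mathsf I(S_i;T)\geq\zeta_i(K)\ln K$.
\end{IEEEproof}

\subsection{The Largest Possible Gap}

For fixed $\varepsilon$ and $\delta=0$, Theorem~\ref{thm:main} separates $32$ quantum users from $\Omega(|\cX|^{1/36})$ classical users. A standard tomography argument shows that only the exponent could be improved, whatever the framework and the task.

\begin{proposition}[Classical simulation]\label{prop:simulation}
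Consider a quantum protocol $x\mapsto\rho_x$ with $n$ users on an arbitrary finite alphabet $\cX$, and let $\beta\in(0,1)$. There is a noninteractive classical protocol with $O(|\cX|^3n^2/\beta^2)$ users such that, for every distribution of i.i.d.\ records, the outputs of the two protocols are within total variation distance $\beta$. Each classical report is distributed as the outcome of a fixed measurement of $\rho_x$, so it inherits every QPP guarantee of $x\mapsto\rho_x$.
\end{proposition}

\begin{IEEEproof}
Equip the real span of $\{\rho_x\}$ with the trace norm, and let $D\leq|\cX|$ be its dimension. By Auerbach's lemma and the Hahn--Banach theorem, there are Hermitian $B_j$ and $O_j$ with $\|B_j\|_1=\|O_j\|_\infty=1$ such that $\rho=\sum_{j=1}^D\Tr[O_j\rho]B_j$ on this span. For each $j$, let $\lceil(nD/\beta)^2\rceil$ users report a simulated outcome $\pm1$ of the measurement $\{(I\pm O_j)/2\}$.

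Let $\rho\coloneqq\EE\rho_X$. Replacing each $\Tr[O_j\rho]$ by its empirical mean gives an operator $\hat\rho$ with $\EE\|\hat\rho-\rho\|_1\leq\beta/n$. A state $\tilde\rho$ closest to $\hat\rho$ then satisfies $\frac12\EE\|\tilde\rho-\rho\|_1\leq\beta/n$, and so $\frac12\EE\|\tilde\rho^{\otimes n}-\rho^{\otimes n}\|_1\leq\beta$. The analyst simulates the original measurement on $\tilde\rho^{\otimes n}$.
\end{IEEEproof}

\section{Concluding Remarks and Future Directions}\label{sec:conclusion}

We exhibited a classical inference problem that a constant number of users can solve with perfectly private quantum reports, and that needs exponentially many users under any classical protocol with constant $\varepsilon$ and exponentially small $\delta$. We also determined the classical tradeoff up to a small loss in the exponent. Quantum mechanisms can thus change which analyses are feasible under pufferfish privacy, even when no quantum data are involved.

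The common derivative problem was designed to exhibit this separation. It would be valuable to find comparable gaps in established statistical models. One user never gives an advantage and $32$ users can give an exponential one, and we do not know whether two suffice. Other open questions are the best exponent in Proposition~\ref{prop:simulation} and whether the factor $2^{4k/\sqrt r}$ in~\eqref{eq:tradeoff} can be replaced by a polynomial in $q$ and $k$.

\appendices

\section{Proof of Lemma~\ref{lem:subadd}}\label{app:subadd}

Let $\Phi\coloneqq\sum_i\EE\,\phi(L_i)$, $H_i\coloneqq(1+L_i)/2$, and $H\coloneqq\prod_iH_i$. The hypothesis gives $\EE H_i=\EE H=1$. Since $\ln t\geq1-1/t$,
\begin{equation}
\EE[-\ln H]=\sum_i\EE[H_i-1-\ln H_i]\leq\sum_i\EE\frac{(H_i-1)^2}{H_i}=\frac\Phi2 .
\end{equation}
The left side is the relative entropy of the underlying probability measure with respect to its reweighting by $H$. Pinsker's inequality therefore gives $\EE(1-H)_+\leq\sqrt\Phi/2$.

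Next, $L_i/H_i^2=1-(L_i-1)^2/(L_i+1)^2$ lies in $[0,1]$ and is at least $1-\phi(L_i)$. For numbers $t_j\in[0,1]$, we have $\prod_jt_j\geq1-\sum_j(1-t_j)$. Hence
\begin{equation}
\prod_iL_i\geq\min\{1,H\}^2\prod_i\frac{L_i}{H_i^2}\geq1-2(1-H)_+-\sum_i\phi(L_i).
\end{equation}
It follows that $\EE(1-\prod_iL_i)_+\leq\min\{1,\sqrt\Phi+\Phi\}\leq2\sqrt\Phi$.

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

All members of $\Theta$ are product distributions. So in a noninteractive protocol with private coins, it suffices to check the privacy of a single report.

The first two protocols use the same decision rule. Suppose that each $h\in\cH$ has an associated event for a single report, with probability $\pi$ under $P_0$ and at least $3\pi/2$ under $P_h$. Declare $h\neq0$ if one of these events occurs for at least $5\pi n/4$ users. By the Chernoff bound and a union bound over $|\cH|\leq4^k$ events, $n=O(k/\pi)$ users suffice.

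\medskip
\underline{The case $e^\varepsilon<3$:} The user draws a uniform alternating matrix $S'$, then draws $u'$ with probability $|\langle\psi_{(S',u')}|\psi_x\rangle|^2$, and reports $x'=(S',u')$. This simulates a measurement of $|\psi_x\rangle$, so it is $(0,0)$-PP by Proposition~\ref{prop:privacy}. Under $P_0$ the report is uniform, and the event $\{x'\in\cX_h\}$ has probability $\pi=1/d$. For $x'\in\cX_h$, equations \eqref{eq:expectation} and~\eqref{eq:rhoh} give $\langle\psi_{x'}|\rho_h|\psi_{x'}\rangle=q/d$. So the event has probability $q\pi$ under $P_h$, and $O(kd)$ users suffice.

\medskip
\underline{The case $e^\varepsilon\geq3$:} We apply randomized response to a random hash of the secret. Let $j\coloneqq\min\{k,\lfloor\log_2(e^\varepsilon-1)\rfloor\}$. The user draws a uniform $z\in V$ and a uniform $j$-dimensional $\FF_2$-subspace $U\subseteq V$. With probability $1/2$, let $\xi$ be the character $y\mapsto\chi(y\cdot Sz)$ of $U$. Otherwise let $\xi$ be a uniform character of $U$. The report is $(z,U,\xi)$. Its probabilities under any two records differ by a factor of at most $1+2^j\leq e^\varepsilon$, so it is $(\varepsilon,0)$-PP.

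For $h=(a,b,c)$, consider the event that $a\in U$, $z\notin\FF a$, and $\xi(a)=\chi(z\cdot b)$. Given the first two conditions, the third has probability $1/2$ under $P_0$, because $Sa$ is uniform on $a^\perp$. It has probability $3/4$ under $P_h$, because $a\cdot Sz=z\cdot b$. The decision rule thus applies with
\begin{equation}
\pi=\frac12\cdot\frac{2^j-1}{d-1}\Big(1-\frac qd\Big),
\end{equation}
and $1/\pi=O(1+de^{-\varepsilon})$.

\medskip
\underline{The $(0,\delta)$-PP protocol:} Each user reports the whole record with probability $\delta$ and a fixed symbol otherwise. Declare $h\neq0$ if at least three records are revealed and the first three lie in a common $\cX_h$ with $h\in\cH$. With $O(1/\delta)$ users, three records are revealed with probability at least $2/3$. Under $P_0$, the error probability is at most $|\cH|/d^3<1/d$.

\end{document}
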